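# Minimax Hypothesis Testing When Malicious Robots Can Observe Trust

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study binary hypothesis testing at a Fusion Center (FC) that receives one bit and one stochastic trust value from each of $N$ robots, at most $mN$ of which are malicious. Cavorsi, Akgün, Yemini, Goldsmith and Gil proved that their Two Stage Approach (2SA) is optimal, up to discretization, within a two-parameter family of rules and against independent attackers. We optimize over all decision rules. We also let the attackers collude and observe the trust values through an arbitrary noisy channel $W$. When they see the trust values exactly, we compute an exactly minimax rule for every $N$, in polynomial time for a fixed trust alphabet. For every $W$ we find the critical proportion $m_W^*$ at which reliable detection becomes impossible. Below it, the minimax error is $\Theta(N^{-1/2}e^{-NE_W(m)})$, where $E_W(m)$ comes from a convex-concave problem of fixed dimension, and a linear-time weighted vote attains this order. Finally, we prove that the 2SA breaks down strictly earlier whenever the two sensing error probabilities differ, and that it loses an exponential factor for every sufficiently small $m>0$.

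## I. Introduction

Consider a team of robots that report to an FC whether an event has occurred. Some of them lie in order to make the FC decide wrongly. Physical evidence, such as the signature of a wireless transmission, gives the FC a noisy *trust value* for each sender. This evidence need not be secret, since an attacker with its own receiver may learn something about which senders look trustworthy.

Without trust values the problem has a long history. Marano, Matta and Tong [3] and Kailkhura et al. [4] found error exponents and the proportion of attackers that blinds the FC. Minimax detectors were studied in [5], [6], and Bayes rules for a known attack in [7]. Managoli, Sahasranand and Prabhakaran [8] found exponents when a fixed number of randomly placed samples is corrupted, and showed that oblivious and omniscient adversaries give the same exponents.

The closest work is that of Cavorsi et al. [1], who used trust values to tolerate a malicious majority. Their 2SA discards robots by a randomized threshold test and applies the attack-free likelihood ratio test to the rest. Theorem 1 of [1] states that their algorithm chooses the best threshold and tie-break probability, up to a grid error. The extended version [2] adds an exponential upper bound on the error, and shows that the 2SA falls back on the prior when too many robots are malicious. These results concern one family of rules, and attackers whose reports are independent of the trust values. *Our aim is to find the smallest worst-case error of any rule, and how it depends on what the attackers know about the trust values.*

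For attackers who see all trust values, we give the *Minimax Monotone Rule* (Theorem 1). It is exactly optimal among all randomized rules and needs no discretization. For every $N$ its worst-case error is at most that of the 2SA, also in the model of [1].

For attackers who see the trust values through any channel, we give the *Trust-Weighted Vote* (Theorem 2). It is minimax up to a constant factor at every fixed proportion for which reliable detection is possible. This covers the model of [1]. It also shows that collusion raises the minimax error by at most a constant factor.

Several of our tools are borrowed. Testing through a saddle point goes back to Huber [9] and is developed for convex hypotheses in [10]; see [11] for adaptive adversaries. We use the tilting argument of Bahadur and Rao [12] and the compression technique of extremal combinatorics [13]. The noisy view is modeled on myopic adversaries in coding theory [14].

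Finally, Theorem 3 shows that the gain over the 2SA is strict. With the hardware parameters of [1], the 2SA fails once about $71.7\%$ of the robots are malicious. Our rules tolerate any proportion below about $77.8\%$ when the attackers see everything, and no rule tolerates more.

## II. Problem Formulation

The event is $\Xi\in\{0,1\}$, and $\mathcal H_h$ is the hypothesis $\Xi=h$. The priors $\pi_h=\Pr(\Xi=h)$ are positive, and $\pi_{\min}=\min(\pi_0,\pi_1)$. The robots are split into a legitimate set $\mathcal L$ and a malicious set $\mathcal M$. The split is unknown to the FC and is fixed before any random variable is drawn. From robot $i$ the FC receives a report $Y_i\in\{0,1\}$ and a trust value $\alpha_i\in\mathcal A$.

**Definition 1 (Legitimate robot).** Under $\mathcal H_h$, each legitimate robot independently reports $1-h$ with probability $\varepsilon_h\in(0,1/2)$, and $h$ otherwise. In the notation of [1], $\varepsilon_0=P_{\rm FA,L}$ and $\varepsilon_1=P_{\rm MD,L}$.

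**Definition 2 (Trust value).** The value $\alpha_i$ has probability mass function (pmf) $p$ if $i\in\mathcal L$ and $q$ if $i\in\mathcal M$. Trust values are independent of one another, of $\Xi$, and of the legitimate reports.

**Assumption 1.** The set $\mathcal A$ has finite size $K$, the pmfs $p$ and $q$ are positive, and $p\ne q$. The FC knows the model parameters.

So far this is the model of [1]. We write
$$\Delta=1-\varepsilon_0-\varepsilon_1,\qquad r(a)=\frac{q(a)}{p(a)},\qquad \Lambda=\max_a\frac{p(a)}{q(a)}>1 .$$

**Definition 3 (Leak).** A leak is a channel $W(z|a)$ from $\mathcal A$ to a finite set $\mathcal Z$, with no unused output symbol. It acts independently on each $\alpha_i$ and produces $Z_i$. There is *no leak* if $|\mathcal Z|=1$, and a *full leak* if $Z_i=\alpha_i$.

**Definition 4 (Malicious robots).** The malicious robots see $\Xi$, $\mathcal M$, all of $Z_1,\dots,Z_N$, and all legitimate reports. They know the rule of the FC but not its random coins. An *attack* is any joint, possibly randomized, choice of their reports. An attack is *individual* if under $\mathcal H_h$ each malicious robot independently draws $Y_i$ from a common kernel $\kappa_h(\cdot|Z_i)$. In the *always-lie attack* they all report $1-\Xi$.

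The attacks over which [1] maximizes are the individual attacks with no leak.

### A. The objective of the FC

A rule is a function $\varphi(\boldsymbol a,\boldsymbol y)\in[0,1]$, the probability of choosing $\mathcal H_1$. With $P_{\rm FA}$ and $P_{\rm MD}$ denoting its false alarm and missed detection probabilities, let
$$R_W(\varphi)=\max_{|\mathcal M|\le mN}\ \max_{\text{attacks}}\ (\pi_0P_{\rm FA}+\pi_1P_{\rm MD}),\qquad R_W^*=\min_\varphi R_W(\varphi).$$
Attackers with a full leak can simulate any other leak, so $R_W(\varphi)\le R_{\rm full}(\varphi)$.

A *two-stage rule* trusts each robot independently with a probability $\tau(\alpha_i)$. It then decides using only the set of trusted robots and their reports. In the 2SA, $\tau$ is a randomized threshold on $p/q$, and $\mathcal H_1$ is chosen when
$$\sum_{i\text{ trusted}}\big[w_1y_i-w_0(1-y_i)\big]\ge\log\frac{\pi_0}{\pi_1},\qquad w_h=\log\frac{1-\varepsilon_h}{\varepsilon_{1-h}}>0. \tag{1}$$

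**Problem 1.** For a given $N$, compute a rule that attains $R^*_{\rm full}$.

**Problem 2.** For every $W$ and $m\in(0,1)$, determine $R_W^*$ up to a constant factor as $N\to\infty$, and attain this order with a simple rule.

## III. Approach

Section III-A solves Problem 1 by showing that it suffices to defend a monotone rule against the always-lie attack. Section III-B solves Problem 2 through a saddle point that supplies both the rule and a matching attack.

### A. Minimax Monotone Rule Algorithm

Call a rule *monotone* if it is nondecreasing in every $y_i$. Call it *symmetric* if it is invariant under permutations of the robots. Against a monotone rule, the always-lie attack is a worst attack for every $\mathcal M$ and every leak. The 2SA is monotone, so its worst-case error is the same in our model as in that of [1].

**Lemma 1.** *For every rule there is a symmetric monotone rule with the following property. For each $j$, its worst-case error under a full leak with $|\mathcal M|=j$ is no larger than that of the given rule.*

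*Proof.* Fix $\mathcal M$. The attackers know $\Xi$, so they maximize the two error probabilities separately. The maxima are
$$\mathbb E\big[\max_{\boldsymbol y_{\mathcal M}}\varphi\,\big|\,\mathcal H_0\big]\qquad\text{and}\qquad\mathbb E\big[\max_{\boldsymbol y_{\mathcal M}}(1-\varphi)\,\big|\,\mathcal H_1\big].\tag{2}$$
Define $S_i\varphi$ by sorting. For each pair of inputs that differ only in $y_i$, give the larger value of $\varphi$ to $y_i=1$ and the smaller to $y_i=0$. We claim that sorting increases neither quantity in (2).

If $i\in\mathcal M$, both are unchanged. If $i\in\mathcal L$, condition on all trust values and on the other legitimate reports. Let $u_b$ and $u_b'$ be the maxima of $\varphi$ and $S_i\varphi$ over $\boldsymbol y_{\mathcal M}$ when $y_i=b$. Then $u_1'=\max(u_0,u_1)$ and $u_0'\le\min(u_0,u_1)$. Since $\varepsilon_0<1/2$,
$$(1-\varepsilon_0)u_0'+\varepsilon_0u_1'\le(1-\varepsilon_0)u_0+\varepsilon_0u_1 .$$
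This proves the claim for the first quantity. For the second, apply the same argument to $1-\varphi$ with the bits exchanged, using $\varepsilon_1<1/2$.

The maximum and minimum of two nondecreasing functions are nondecreasing. Thus $S_i$ preserves monotonicity in every other coordinate, and $S_N\cdots S_1\varphi$ is monotone. Average this rule over all permutations of the robots. The average is symmetric and monotone. Its worst-case error for $|\mathcal M|=j$ is no larger, because that error is convex in the rule and invariant under permutations. ∎

A symmetric rule is a function $\varphi(n,k)$ of counts. Here $n_a$ robots have trust value $a$, and $k_a$ of them report 1. Let $|k|=\sum_ak_a$, and let $e_a$ be the $a$th unit vector. Let $c_j(k)$ be the coefficient of $x^j$ in $\prod_a(1+r(a)x)^{k_a}$. With $j$ robots that always lie, the counts have the following laws under $\mathcal H_0$ and $\mathcal H_1$:
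$$\begin{aligned}P_{0,j}(n,k)&=\Gamma_j(n,k)\,c_j(k)\,\varepsilon_0^{|k|-j}(1-\varepsilon_0)^{N-|k|},\\ P_{1,j}(n,k)&=\Gamma_j(n,k)\,c_j(n-k)\,\varepsilon_1^{N-|k|-j}(1-\varepsilon_1)^{|k|},\end{aligned}\tag{3}$$
where
$$\Gamma_j(n,k)=\binom Nj^{-1}N!\prod_a\frac{p(a)^{n_a}}{k_a!\,(n_a-k_a)!}.$$
To see this, take $\mathcal M$ uniform among sets of size $j$, which does not change the law of the counts. Under $\mathcal H_h$ this set lies among the robots reporting $1-h$, and each member replaces a factor $p(a)\varepsilon_h$ by $q(a)$.

Consider the following linear program in $R$ and the values $\varphi(n,k)\in[0,1]$:
$$\begin{aligned}\text{minimize }\ &R\\ \text{subject to }\ &\pi_1+\sum_{n,k}\big[\pi_0P_{0,j}(n,k)-\pi_1P_{1,j}(n,k)\big]\varphi(n,k)\le R&&(0\le j\le mN),\\ &\varphi(n,k)\le\varphi(n,k+e_a)&&(k_a<n_a).\end{aligned}\tag{4}$$
We keep a constraint for every $j$ and do not assume that the largest $j$ is the worst.

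> **Algorithm 1: Minimax Monotone Rule**
> 1. Offline, compute (3) and solve (4).
> 2. Compute the counts $(n,k)$ of the received data.
> 3. Return $\mathcal H_1$ with probability $\varphi(n,k)$, and $\mathcal H_0$ otherwise.

**Theorem 1.** *Fix $K$. For every $N$ and $m$ the following hold.*

1. *Algorithm 1 attains $R^*_{\rm full}$, and (4) has $O(N^{2K-1})$ variables and constraints. For every leak, the worst-case error of Algorithm 1 is at most that of the 2SA with any threshold and tie-break probability.*
2. *Suppose the leak is full and $|\mathcal M|$ is known exactly. Then some deterministic rule is minimax. Its decision is computed by one minimum cut in a graph with $O(N^K)$ vertices. For $K=2$ it is computed with $O(N^2)$ arithmetic operations.*

*Proof.* By Lemma 1 we may minimize over symmetric monotone rules. For such a rule, the left side of the $j$th constraint in (4) is the worst-case error with $j$ malicious robots. Hence (4) has value $R^*_{\rm full}$. There are $\binom{N+2K-1}{2K-1}$ pairs $(n,k)$. An optimal $\varphi$ satisfies
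$$R_W(\varphi)\le R^*_{\rm full}\le R_{\rm full}(\text{2SA})=R_W(\text{2SA}).$$
This proves part 1.

If $|\mathcal M|=j$ is known, only the $j$th error constraint remains, and the problem separates over $n$. For the observed $n$ we must minimize $\sum_kb(k)\varphi(n,k)$, where $b(k)=\pi_0P_{0,j}(n,k)-\pi_1P_{1,j}(n,k)$. A monotone function with values in $[0,1]$ is an average of the indicators of its superlevel sets, which are upward closed. So the indicator of an upward closed set of minimum weight is optimal. We break ties using $n$ only.

Picard [15] showed that, in a digraph with real vertex weights, a minimum-weight set closed under outgoing edges is found by one minimum cut after adding a source and a sink. We apply this to the grid with edges $k\to k+e_a$.

Now let $K=2$. We have $c_j(k)=0$ for $|k|<j$ and $c_j(k)=\prod_ar(a)^{k_a}$ for $|k|=j$. For $|k|>j$, counting the weighted pairs formed by a $j$-set and an element outside it gives
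$$(|k|-j)\,c_j(k)=\sum_{a:\,k_a>0}k_a\,c_j(k-e_a).$$
So all weights $b(k)$ are found in $O(N^2)$ operations. An upward closed set has the form $\{k:k_2\ge x_{k_1}\}$ with $n_2+1\ge x_0\ge\dots\ge x_{n_1}\ge0$. The best sequence is found by backtracking from $\min_xV_{n_1}(x)$, where
$$V_{-1}=0,\qquad V_i(x)=\sum_{k_2\ge x}b(i,k_2)+\min_{x'\ge x}V_{i-1}(x').$$
With running sums and minima this takes $O(N^2)$ operations. ∎

### B. Trust-Weighted Vote Algorithm

We now fix any leak $W$ and any $m\in(0,1)$. Positive constants $c,C$ may change from line to line. They depend on the model parameters and on $m$, but not on $N$, the rule or the attack.

Let $\mathcal X=\mathcal A\times\{0,1\}$ and $d=|\mathcal X|$, and write $\langle u,v\rangle=\sum_{x\in\mathcal X}u(x)v(x)$. Let $\ell_h$ be the law of $(\alpha_i,Y_i)$ for a legitimate robot under $\mathcal H_h$. It is positive on $\mathcal X$. The laws that a malicious robot can produce in an individual attack form the compact convex set
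$$\mathcal S=\Big\{\xi:\ \xi(a,y)=q(a)\sum_zW(z|a)\kappa(y|z)\ \text{ for a kernel }\kappa\Big\}.$$
Let $\mathcal C_h$ be the convex hull of $\mathcal S\cup\{\ell_h\}$. Including $\ell_h$ accounts for attacks that use fewer than $mN$ robots. Define
$$\rho_W=\min\Big\{\|g\|_\infty:\ g\in\mathbb R^{\mathcal Z},\ \sum_zW(z|a)g(z)=\frac{p(a)}{q(a)}\ \ \forall a\Big\},\qquad m_W^*=\frac{\rho_W\Delta}{1+\rho_W\Delta}.\tag{5}$$
If no such $g$ exists, set $\rho_W=\infty$ and $m_W^*=1$. A full leak gives $\rho_W=\Lambda$, and no leak gives $m_W^*=1$. Every leak matrix of rank $K$, however noisy, gives $m_W^*<1$.

**Lemma 2.** *There are $\xi_h\in\mathcal C_h$ with $(1-m)\ell_0+m\xi_0=(1-m)\ell_1+m\xi_1$ if and only if $m\ge m_W^*$. For $m=m_W^*$ they can be chosen in $\mathcal S$.*

*Proof.* Suppose the equality holds. Write its two sides as $(1-m_h)\ell_h+m_h\xi_h'$, where $m_h\le m$ and $\xi'_h\in\mathcal S$ has kernel $\kappa_h$. Summing over $y$ gives $(m_0-m_1)(q-p)=0$, so $m_0=m_1$. Equality at $(a,1)$ then reads
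$$(1-m_0)\,\Delta\,p(a)=m_0\,q(a)\sum_zW(z|a)\big[\kappa_0(1|z)-\kappa_1(1|z)\big].\tag{6}$$
The bracket lies in $[-1,1]$, so $\rho_W\Delta\le m_0/(1-m_0)$. Hence $m\ge m_W^*$.

Conversely, let $m\ge m_W^*$ and let $g$ attain (5). Then (6) holds with $m_0=m_W^*$ and $\kappa_h(1|z)=\frac12\big(1+(-1)^hg(z)/\rho_W\big)$. This gives the required laws $\xi'_h\in\mathcal S$ at $m_W^*$. For larger $m$ take $\xi_h=(m_W^*/m)\xi_h'+(1-m_W^*/m)\ell_h$. ∎

For $s\in(0,1)$, $\lambda_0,\lambda_1>0$ and $\xi_h\in\mathcal C_h$, put $\nu_h=\ell_h+\lambda_h\xi_h$ and
$$G=\log\sum_{x\in\mathcal X}\nu_0(x)^{1-s}\nu_1(x)^s-m(1-s)\log\lambda_0-ms\log\lambda_1-H(m),$$
where $H(m)=-m\log m-(1-m)\log(1-m)$. Our exponent is
$$E_W(m)=-\inf_{s,\lambda_0,\lambda_1}\ \max_{\xi_0,\xi_1}\ G.\tag{7}$$
At $\lambda_0=\lambda_1=m/(1-m)$, $G$ is the usual Chernoff function of the two mixtures in Lemma 2. Optimizing over $\lambda_h$ exploits the hard limit on the number of malicious robots.

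**Lemma 3.** *Let $m<m_W^*$. Then $E=E_W(m)>0$, and (7) has a saddle point. At this point define*
$$f=\log\frac{\nu_1}{\nu_0}-m\log\frac{\lambda_1}{\lambda_0},\qquad f_0=sf,\qquad f_1=(s-1)f,\tag{8}$$
$$A_h=\langle\ell_h,e^{f_h}\rangle,\quad B_h=\langle\xi_h,e^{f_h}\rangle,\quad\tilde\ell_h=\ell_he^{f_h}/A_h,\quad\tilde\xi_h=\xi_he^{f_h}/B_h .$$
*For $h=0,1$ the following hold.*

- *(a) $B_h=\max_{\xi\in\mathcal C_h}\langle\xi,e^{f_h}\rangle$. In particular $A_h\le B_h$.*
- *(b) $A_h^{1-m}B_h^m=e^{-E}$ and $\lambda_h\le m/(1-m)$.*
- *(c) The positive pmf $Q=(1-m)\tilde\ell_h+m\tilde\xi_h$ does not depend on $h$. Moreover $\langle Q,f\rangle=0$, and $f$ is not constant.*

*Proof.* *The infimum is negative and attained.* The function $\bar G=\max_{\xi_0,\xi_1}G$ is continuous. At $s=1/2$ and $\lambda_0=\lambda_1=m/(1-m)$, $e^G$ is the Hellinger affinity of the two mixtures in Lemma 2. These mixtures always differ, so by compactness $\bar G=-\gamma$ at this point for some $\gamma>0$.

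Next take $\xi_0(a,y)=\xi_1(a,y)=q(a)/2$, which lies in $\mathcal S$. The pmfs $\bar\nu_h=\nu_h/(1+\lambda_h)$ then have all entries in $[c_0,1]$, for some $c_0\in(0,1)$ independent of $\lambda_h$. Hence $\sum\bar\nu_0^{1-s}\bar\nu_1^s=\sum\bar\nu_0(\bar\nu_1/\bar\nu_0)^s\ge c_0^s$. Symmetrically, the sum is at least $c_0^{1-s}$. Therefore
$$\bar G\ge\min(s,1-s)\log c_0+(1-s)J(\lambda_0)+sJ(\lambda_1),$$
where $J(\lambda)=\log(1+\lambda)-m\log\lambda-H(m)$. The function $J$ is nonnegative and tends to infinity at $0$ and at $\infty$. On $\{\bar G\le-\gamma\}$ we thus have $\min(s,1-s)\ge\gamma/\log(1/c_0)$ and $J(\lambda_h)\le\log(1/c_0)$. This set is compact, so the infimum is attained and $E\ge\gamma$.

*A saddle point exists.* The function $G$ is concave in $(\xi_0,\xi_1)$, because weighted geometric means are concave. It is convex in the variables $s$, $u_0=(1-s)\log\lambda_0$ and $u_1=s\log\lambda_1$. Indeed, $s\log(\ell_1(x)+\xi_1(x)e^{u_1/s})$ is the perspective of a convex function, and likewise for $h=0$. A log-sum-exp of convex functions is convex, and the other terms of $G$ are affine.

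Sion's theorem [16] allows infimum and supremum to be exchanged for a continuous convex-concave function on convex sets, one of which is compact. The outer supremum over $\mathcal C_0\times\mathcal C_1$ is attained by upper semicontinuity. Its maximizer and the minimizer of $\bar G$ form a saddle point.

*First-order conditions.* The gradient of $G$ in $\xi_h$ is a positive multiple of $e^{f_h}$, which gives (a). Let $Q$ be the pmf proportional to $\nu_0^{1-s}\nu_1^s$. Setting the derivatives in $s$ and in $\lambda_h$ to zero gives
$$\langle Q,f\rangle=0,\qquad\langle Q,\lambda_h\xi_h/\nu_h\rangle=m .$$
From (8) and $G=-E$ we get $\nu_he^{f_h}=\lambda_h^me^{H(m)-E}Q$. It follows that
$$A_h=(1-m)\lambda_h^me^{H(m)-E},\qquad B_h=m\lambda_h^{m-1}e^{H(m)-E}.$$
These identities and $A_h\le B_h$ give (b). They also give $(1-m)\tilde\ell_h+m\tilde\xi_h=Q$. If $f$ were constant it would be zero, and (b) would give $E=0$. ∎

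> **Algorithm 2: Trust-Weighted Vote** (for $m<m_W^*$)
> 1. Offline, find a saddle point of (7) and form the table $f$ in (8). This step does not depend on $N$.
> 2. Return $\mathcal H_1$ if $\sum_{i=1}^Nf(a_i,y_i)\ge0$, and $\mathcal H_0$ otherwise.

We need two standard estimates, which are proved in the Appendix. A *histogram* is a vector $\zeta\in\mathbb Z_{\ge0}^{\mathcal X}$ whose entries sum to $N$. We write $M=\lfloor mN\rfloor$.

**Lemma 4.** *Let $T=X_0+X_1+\dots+X_n$ be a sum of independent, finitely valued variables, where $X_1,\dots,X_n$ share a law with positive variance. Then $\Pr(T\ge0)\le C(n+1)^{-1/2}\,\mathbb Ee^T$, where $C$ depends only on that law.*

**Lemma 5.** *Fix $D>0$ and pmfs $u,v$ on $\mathcal X$, with $u$ positive. Draw $N-M$ symbols from $u$ and $M$ symbols from $v$, independently. There is $c>0$ such that, for large $N$, every histogram $\zeta$ with $\|\zeta-N((1-m)u+mv)\|_\infty\le D\sqrt N$ has probability at least $cN^{-(d-1)/2}$.*

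**Theorem 2.** *Fix a leak $W$ and $m\in(0,1)$.*

1. *If $m<m_W^*$, then for all large $N$,*
$$\frac{c}{\sqrt N}\,e^{-NE_W(m)}\le R_W^*\le R_W(\text{Algorithm 2})\le\min\Big\{1,\frac C{\sqrt N}\Big\}\,e^{-NE_W(m)}.$$
*The upper bound holds for every $N$.*
2. *If $m=m_W^*$, then $\liminf_NR_W^*>0$.*
3. *If $m>m_W^*$, then $\pi_{\min}-e^{-2N(m-m_W^*)^2}\le R_W^*\le\pi_{\min}$.*

*All lower bounds remain valid when only individual attacks are allowed.*

*Proof.* **Upper bound in part 1.** Fix $h$, a set $\mathcal M$ of size $j\le mN$, and an attack. An error under $\mathcal H_h$ implies that $T=\sum_if_h(\alpha_i,Y_i)\ge0$.

Let $V$ consist of all the $Z_i$, the legitimate reports and the attackers' coins. It determines every report. Given $V$, the trust values are independent, and $\alpha_i$ has its conditional law given $Z_i$. For a malicious robot put
$$b(z)=\max_y\mathbb E\big[e^{f_h(\alpha_i,y)}\mid Z_i=z\big].$$
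Then $\mathbb E\,b(Z_i)=\max_{\xi\in\mathcal S}\langle\xi,e^{f_h}\rangle\le B_h$, and
$$\mathbb E[e^T\mid V]\le U:=\prod_{i\in\mathcal L}\mathbb E\big[e^{f_h(\alpha_i,Y_i)}\mid Z_i,Y_i\big]\prod_{i\in\mathcal M}b(Z_i).$$
The factors of $U$ are independent. By Lemma 3(a) and (b),
$$\Pr(T\ge0)\le\mathbb EU\le A_h^{N-j}B_h^j\le(A_h^{1-m}B_h^m)^N=e^{-NE}.$$
To gain the factor $N^{-1/2}$ we must show that the attackers cannot steer $T$ onto the threshold. There are two cases.

Suppose first that, for some $(z^\circ,y^\circ)$, the function $f(\cdot,y^\circ)$ is not constant on $\{a:W(z^\circ|a)>0\}$. Let $n$ count the legitimate robots with $(Z_i,Y_i)=(z^\circ,y^\circ)$. Given $V$, their terms in $T$ share a fixed law with positive variance. Lemma 4 gives
$$\Pr(T\ge0\mid V)\le C(n+1)^{-1/2}U .$$
Under the measure $\tilde{\mathbb P}$ with density $U/\mathbb EU$, the count $n$ is binomial with $N-j$ trials and a fixed success probability $\beta>0$. Hence $\tilde{\mathbb E}(n+1)^{-1}\le1/(\beta(N-j+1))$. Jensen's inequality and $N-j\ge(1-m)N$ give $\Pr(T\ge0)\le CN^{-1/2}\,\mathbb EU$.

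Otherwise $f_h(\alpha_i,y)$ is almost surely a function of $(Z_i,y)$. Then
$$T\le\log U=\sum_{i\in\mathcal L}f_h(\alpha_i,Y_i)+\sum_{i\in\mathcal M}\log b(Z_i).$$
The legitimate terms have positive variance, because $f$ is not constant and $\ell_h$ is positive. Lemma 4, applied to $\log U$, gives the same bound.

**Lower bound in part 1.** Given $\xi_h\in\mathcal C_h$, define a law $\Pi_h$ on $\mathcal X^N$ as follows. Choose a uniform set of $M$ robots. Draw their data from $\xi_h$ and the other data from $\ell_h$, independently.

Each $\xi_h$ is a mixture of $\ell_h$ and an element of $\mathcal S$. So $\Pi_h$ is an average, over sets $\mathcal M$ of size at most $M$, of the law produced by an individual attack under $\mathcal H_h$. The worst-case error of any rule $\varphi$ is therefore at least
$$\max\big\{\pi_0\mathbb E_{\Pi_0}\varphi,\ \pi_1\mathbb E_{\Pi_1}(1-\varphi)\big\}\ge\frac{\pi_{\min}}2\sum_\zeta\min\{\Pi_0(\zeta),\Pi_1(\zeta)\}.\tag{9}$$
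Here $\Pi_h(\zeta)$ is the probability of the histogram $\zeta$. We used that both laws are uniform given the histogram.

Take $\xi_h$ from Lemma 3, and define $\tilde\Pi_h$ in the same way from $\tilde\ell_h$ and $\tilde\xi_h$. Then
$$\Pi_h(\zeta)=A_h^{N-M}B_h^M\,e^{-\langle f_h,\zeta\rangle}\,\tilde\Pi_h(\zeta).$$
For a constant $D$, call $\zeta$ *balanced* if $\|\zeta-NQ\|_\infty\le D\sqrt N$ and $|\langle f,\zeta\rangle|\le2\|f\|_\infty$. By Lemmas 3 and 5, every balanced $\zeta$ satisfies
$$\min_h\Pi_h(\zeta)\ge c\,e^{-NE}N^{-(d-1)/2}.\tag{10}$$

It remains to count balanced histograms. Choose $x',x''$ with $f(x')\ne f(x'')$. For each of the other $d-2$ symbols choose an integer $\zeta(x)$ within $\sqrt N$ of $NQ(x)$. Solve the equations $\sum_x\zeta(x)=N$ and $\langle f,\zeta\rangle=0$ for real $\zeta(x')$ and $\zeta(x'')$. The vector $NQ$ satisfies both equations, so the solution is within $O(\sqrt N)$ of $NQ$.

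The two solved coordinates have an integer sum. Round one down and the other up. This preserves the total and changes $\langle f,\zeta\rangle$ by at most $2\|f\|_\infty$. Since $Q$ is positive, all entries are positive for large $N$. For a suitable $D$ we obtain at least $N^{(d-2)/2}$ balanced histograms. Now (9) and (10) give the lower bound.

**Part 2.** Take $\xi_0,\xi_1$ from Lemma 2, and let $Q$ be their common mixture, which is positive. At least $cN^{(d-1)/2}$ histograms lie within $\sqrt N$ of $NQ$. By Lemma 5, each has probability at least $cN^{-(d-1)/2}$ under both $\Pi_0$ and $\Pi_1$. Apply (9).

**Part 3.** Make each robot malicious independently with probability $m_W^*$, and use the individual attack of Lemma 2. The data then have the same law under both hypotheses, so every rule has average error at least $\pi_{\min}$. By Hoeffding's inequality, sets with $|\mathcal M|>mN$ contribute at most $e^{-2N(m-m_W^*)^2}$ to this average. For the upper bound, choose the hypothesis with the larger prior. ∎

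Under a full leak the vote has a simple form. It resembles Huber's clipped test [9], with a clipping level that depends on the trust value.

**Corollary 2.1.** *Let the leak be full and $m<m^*_{\rm full}$. There are $\mu_0,\mu_1\in[0,m/(1-m)]$, not both zero, such that the weight $\omega(a)=f(a,1)-f(a,0)$ of a report is*
$$\omega(a)=\max\Big\{0,\ \log\frac{(1-\varepsilon_0)(1-\varepsilon_1)}{(\varepsilon_0+\mu_0r(a))(\varepsilon_1+\mu_1r(a))}\Big\}.\tag{11}$$

*Proof.* Write $\xi_h=\theta_h\ell_h+(1-\theta_h)\xi_h'$ with $\xi_h'\in\mathcal S$. Then $\nu_h$ is proportional to $\ell_h+\mu_h\xi_h'$, where $\mu_h=\lambda_h(1-\theta_h)/(1+\lambda_h\theta_h)\le m/(1-m)$. Fix $a$ and let $\sigma_h=\xi_h'(a,1-h)/q(a)$ be the probability of lying. Then
$$e^{\omega(a)}=\prod_{h=0}^1\frac{1-\varepsilon_h+\mu_hr(a)(1-\sigma_h)}{\varepsilon_h+\mu_hr(a)\sigma_h}.\tag{12}$$
If $\mu_h>0$, then $\xi_h'$ maximizes $\langle\xi,e^{f_h}\rangle$ over $\mathcal S$, by Lemma 3(a). For such $h$, $\omega(a)>0$ forces $\sigma_h=1$, and $\omega(a)<0$ forces $\sigma_h=0$.

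The case $\omega(a)<0$ is thus impossible, since the right side of (12) would exceed 1. If $\omega(a)>0$, then (12) gives (11). If $\omega(a)=0$, the logarithm in (11) is at most zero, because (12) is nonincreasing in each $\sigma_h$.

Finally, suppose $\mu_0=\mu_1=0$. Then $\xi_0=\ell_0$, and $f$ is a strictly increasing function of $y$ alone. Always reporting 1 would give a value of $\langle\xi,e^{f_0}\rangle$ above $B_0$, contrary to Lemma 3(a). ∎

## IV. Comparison and Numerical Results

We now show that the improvement over the 2SA is strict. Let $\Lambda_2$ be the second largest distinct value of $p/q$, and let
$$\delta=\min\Big\{(1-\varepsilon_0)\frac{w_0}{w_1}-\varepsilon_0,\ \ (1-\varepsilon_1)\frac{w_1}{w_0}-\varepsilon_1\Big\}.$$
By Theorem 2, our rules withstand a full leak whenever $m/(1-m)<\Lambda\Delta$.

**Theorem 3.**

1. *If $m/(1-m)>\Lambda\delta$, the worst-case error of the 2SA stays bounded away from zero as $N\to\infty$, however its parameters depend on $N$. Moreover $\delta<\Delta$ whenever $\varepsilon_0\ne\varepsilon_1$.*
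2. *If $0<m/(1-m)<\Lambda_2\Delta$, there is $\eta>0$ such that, for large $N$, every two-stage rule has $R_{\rm full}\ge e^{-N(E_{\rm full}(m)-\eta)}$.*

*For the 2SA both bounds hold under the always-lie attack, and hence in the model of [1].*

*Proof.* **Part 1.** Let $M$ robots always lie. Let $P_L$ and $P_M$ be the probabilities of trusting a legitimate and a malicious robot, so that $P_L\le\Lambda P_M$. Suppose the first term attains $\delta$; the other case is symmetric under $\mathcal H_1$. Under $\mathcal H_0$ and for large $N$, the statistic in (1) has mean
$$w_1\big[MP_M-(N-M)P_L\delta\big]\ge cNP_M$$
and variance at most $CNP_M$. Here we used $\delta>0$, which holds because $w_1\delta$ is a Kullback–Leibler divergence between distinct laws.

By Chebyshev's inequality there is a constant $C_1$ such that $NP_M\ge C_1$ implies $P_{\rm FA}\ge1/2$. If $NP_M<C_1$, then no robot is trusted with probability at least $(1-\Lambda C_1/N)^N\ge c$. On that event the decision is independent of $\Xi$, so the error is at least $c\pi_{\min}$.

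Next let $\psi(x)=(x+\Delta)\log(1+\Delta/x)$. It is strictly decreasing, since $\psi'(x)=\log(1+\Delta/x)-\Delta/x<0$. Subtracting $\Delta$ from the two terms that define $\delta$ gives
$$\frac{\psi(\varepsilon_1)-\psi(\varepsilon_0)}{w_1}\qquad\text{and}\qquad\frac{\psi(\varepsilon_0)-\psi(\varepsilon_1)}{w_0}.$$
One of these is negative when $\varepsilon_0\ne\varepsilon_1$.

**Part 2.** Use Lemma 3 with a full leak. Let $a$ and $a'$ attain $\Lambda$ and $\Lambda_2$. At both values $\mu_hr<\Delta$. Since $(\varepsilon_0+\Delta)(\varepsilon_1+\Delta)=(1-\varepsilon_0)(1-\varepsilon_1)$, Corollary 2.1 gives $\omega(a)>\omega(a')>0$.

The first stage is a channel $F_\tau$ from $\mathcal X$ to $\{\text{discarded},0,1\}$. The data processing inequality gives
$$\mathrm{KL}(\tilde\ell_hF_\tau\,\|\,\ell_hF_\tau)\le\mathrm{KL}(\tilde\ell_h\,\|\,\ell_h).$$
Equality requires $f$ to be constant on the inputs that can produce any given output. If $\tau(a)<1$ or $\tau(a')<1$, this would make $\omega(a)$ or $\omega(a')$ zero. If $\tau(a)=\tau(a')=1$, it would make them equal. So the inequality is strict. The gap is continuous in $\tau\in[0,1]^K$, because $\tilde\ell_h/\ell_h$ is bounded above and away from zero. Hence, for some $\eta>0$, the gap is at least $3\eta/(1-m)$ for all $\tau$ and $h$.

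Fix a two-stage rule and a histogram within $\sqrt N$ of $NQ$. Given this histogram, $\tilde\Pi_0$ and $\tilde\Pi_1$ coincide. By Lemma 5, for some $h$ the rule outputs $1-h$ with $\tilde\Pi_h$-probability at least $cN^{-(d-1)/2}$. The same holds conditionally on some choice of the $M$-set, which we now fix.

Let $L$ be the log-likelihood ratio of the first-stage outputs under $\tilde\Pi_h$ against $\Pi_h$, given this set. It is a sum of $N$ independent terms that are bounded uniformly in $\tau$. By Lemma 3,
$$(1-m)\,\mathrm{KL}(\tilde\ell_h\|\ell_h)+m\,\mathrm{KL}(\tilde\xi_h\|\xi_h)=\langle Q,f_h\rangle-\log(A_h^{1-m}B_h^m)=E .$$
So under $\tilde\Pi_h$ the mean of $L$ is at most $N(E-3\eta)+O(1)$. By Hoeffding's inequality, the event $L>N(E-2\eta)$ has exponentially small probability. Remove this event and change measure to $\Pi_h$, which is still an average of admissible attacks when the $M$-set is fixed. For large $N$ we get
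$$R_{\rm full}\ge cN^{-(d-1)/2}e^{-N(E-2\eta)}\ge e^{-N(E-\eta)}.$$
The last sentence of the theorem holds because the 2SA is monotone. ∎

The gap in part 1 can cover almost all of $(0,1)$. As $\varepsilon_0\to0$ with $\varepsilon_1$ fixed, $\delta\to0$ while $\Delta\to1-\varepsilon_1$. Taking $\Lambda$ large and then $\varepsilon_0$ small makes the 2SA fail at a proportion near 0, while $m^*_{\rm full}$ is near 1.

**Numerical values.** The hardware experiment of [1] has binary trust values, with $p(1)=0.835$, $q(1)=0.1691$, $\varepsilon_0=0.08$ and $\varepsilon_1=0.21$. Then $\Lambda\approx4.938$, $\Lambda_2\approx0.199$, $\Delta=0.71$ and $\delta\approx0.513$. The 2SA therefore fails above $\Lambda\delta/(1+\Lambda\delta)\approx0.717$, whatever the leak.

If the leak flips each trust value with probability $u<1/2$, solving (5) gives
$$\rho_W=\frac{\Lambda+\Lambda_2}2+\frac{\Lambda-\Lambda_2}{2(1-2u)}.$$
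The table evaluates the resulting critical proportion; no new experiment was run.

| Flip probability $u$ | 0 (full leak) | 0.1 | 0.25 | 0.4 | 0.5 (no leak) |
|---|---|---|---|---|---|
| $m_W^*$ | 0.778 | 0.797 | 0.838 | 0.911 | 1 |

## V. Conclusion

We replaced optimality within the two-stage family by optimality among all rules, against attackers who collude and observe trust. Under a full leak the solution is exact for every $N$. For a general leak we found the exact critical proportion and the minimax error up to a constant factor. The constants depend on the model parameters, and the exact algorithm is polynomial only for a fixed trust alphabet. Both rules require an upper bound on the proportion of malicious robots.

## Appendix

### A. Proof of Lemma 4

Under the measure with density $e^T/\mathbb Ee^T$ the summands remain independent, and $X_1,\dots,X_n$ share a fixed law with positive variance. Condition on $X_0$ and apply the Berry–Esseen theorem. Under this measure, every interval of length one contains $T$ with probability at most $C'(n+1)^{-1/2}$. Taking $C'\ge1$ covers $n=0$. Hence
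$$\Pr(T\ge0)=\mathbb Ee^T\cdot\tilde{\mathbb E}\big[e^{-T}\mathbf 1_{T\ge0}\big]\le\mathbb Ee^T\cdot C'(n+1)^{-1/2}\sum_{k\ge0}e^{-k}.\qquad∎$$

### B. Proof of Lemma 5

Let $\zeta'$ count the $M$ symbols drawn from $v$. Since $\mathbb E\|\zeta'-Mv\|_2^2\le M$, we have $\|\zeta'-Mv\|_\infty\le2\sqrt N$ with probability at least $3/4$.

On this event $\zeta-\zeta'$ sums to $N-M$ and lies within $(D+3)\sqrt N$ of $(N-M)u$. Its entries are therefore positive for large $N$. Put $\hat u=(\zeta-\zeta')/(N-M)$. By Stirling's formula, the remaining symbols have counts $\zeta-\zeta'$ with probability at least
$$cN^{-(d-1)/2}e^{-(N-M)\mathrm{KL}(\hat u\|u)}.$$
Finally, $\mathrm{KL}(\hat u\|u)\le\sum_x(\hat u(x)-u(x))^2/u(x)=O(1/N)$. ∎
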